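\documentclass[twoside,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\lmin}{\lambda_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A short proof of linear convergence for ReLU neural networks with $\alpha$-Stable initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wide neural networks (NNs) with Gaussian initial weights are known to fit their training set at a linear rate under gradient flow. Favaro, Fortini and Peluchetti extended this result to shallow ReLU-NNs with $\alpha$-Stable initial weights, $\alpha\in(0,2)$. Their proof identifies the large-width distributions of the NN and of its neural tangent kernel (NTK), studies the law of the limiting random kernel, and confines the training trajectory to a ball. We give a proof of about one page that needs none of these steps, and that uses only the one-dimensional tail of the weights. First, $2d$ large neurons, one for each signed coordinate axis of the input space, bound the least eigenvalue of the output-layer kernel from below at initialization. Then, this eigenvalue minus a vanishing multiple of the norm of the residual is nondecreasing during training. The resulting rate is explicit. Separately, we give short proofs of the two large-width limit theorems, and we correct two constants in the law of the $\alpha$-Stable NTK.
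\end{abstract}

{\small\textbf{\textit{Keywords:}} $\alpha$-Stable distribution; gradient flow; large-width training dynamics; monotone quantity; neural tangent kernel; ReLU activation function}

\section{Introduction}

Much of the large-width theory of neural networks (NNs) concerns Gaussian initial weights \citep{Neal,Jacot,Arora,Du}. For a shallow NN, the ingredients are: i) a $d\times k$ matrix $X$, whose columns $x_1,\dots,x_k$ are the inputs, and a vector $Y\in\R^k$ of training outputs; ii) an activation function $\phi$; iii) weights $W$, consisting of $u_1,\dots,u_m\in\R^d$ and $w_1,\dots,w_m\in\R$. The NN of width $m$ returns the vector $f_m(W)\in\R^k$ with entries
\[
f_m(W)_j=\sum_{i=1}^m w_i\,\phi(\langle u_i,x_j\rangle),\qquad j=1,\dots,k.
\]
With Gaussian weights, $m^{-1/2}f_m$ has a Gaussian limit \citep{Neal}, and its training is governed at large width by a deterministic matrix, the neural tangent kernel (NTK) of \citet{Jacot}. For the ReLU activation, \citet{Du} used the positivity of the NTK to prove that, with high probability, gradient flow drives the training error to zero exponentially fast, i.e.\ at a linear rate.

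Heavy-tailed initial weights, already suggested by \citet{Neal}, lead to $\alpha$-Stable limits instead \citep{FFP20,FFP21,Jung,Bordino}. The training of such NNs was analyzed by \citet{FFP}, henceforth FFP. See \citet{FFP24} for the journal version; our numbering and comments refer to the arXiv text. For the ReLU activation and $\alpha\in(0,2)$, FFP set $\tilde f_m=(m\log m)^{-1/\alpha}f_m$ and run gradient flow with learning rate $(\log m)^{2/\alpha}$. Their main result, Theorem 5, concerns linearly independent inputs of unit norm. It states that for each $\delta>0$ there is $\lambda_0>0$ such that, for large $m$,
\begin{equation}\label{eq:goal}
\|Y-\tilde f_m(W(t))\|^2\le e^{-\lambda_0t}\,\|Y-\tilde f_m(W(0))\|^2,\qquad t\ge0,
\end{equation}
with probability at least $1-\delta$. Their proof, the only one known to us, goes through: i) an $\alpha$-Stable limit theorem for $\tilde f_m$; ii) an $(\alpha/2)$-Stable limit theorem for the kernel; iii) an absolute continuity argument for the invertibility of the limiting kernel; iv) four lemmas that control the gradients on a ball around $W(0)$ and show, by contradiction, that the flow never leaves it.

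\subsection{Our contributions}

We prove \eqref{eq:goal} without any of these four steps. Let $\rho(t)=\|Y-\tilde f_m(W(t))\|$, and let $s(t)^2$ be the least eigenvalue of the output-layer part of the kernel. The proof consists of two observations. The first is that $s(0)$ is bounded below by the contribution of only $2d$ neurons. With high probability, each signed coordinate axis of $\R^d$ is nearly parallel to some $u_i$ of size $m^{1/\alpha}$, and two opposite ReLU neurons span a linear one. The second is deterministic: at every width and from every initialization,
\[
s(t)^2-2\|X\|_2\Bigl(\frac{\log m}{m}\Bigr)^{1/\alpha}\rho(t)\quad\text{is nondecreasing in }t.
\]
It is therefore enough to bound this quantity from below at $t=0$. We obtain an explicit $\lambda_0$, and the inputs need not have unit norm.

Several ingredients have precedents. Keeping only the output-layer kernel, and controlling it through the Lipschitz property of the ReLU, is the method of \citet{Nguyen}, and FFP do the same. The $2d$ axes appear as the atoms of the spectral measures found by FFP. Bounding the speed of a gradient flow by the decrease of the square root of the loss is the classical argument of \citet{Loj}. It underlies the criterion of \citet{Chatterjee} and the potential function of \citet{OS}, which combines the residual with the distance from initialization. These two works assume a lower bound on a ball, together with regularity of the gradients, and then prove that the trajectory stays in the ball. Our variation is to put the eigenvalue itself in the potential, so that no ball, exit time or upper bound on the Jacobian is needed.

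The limit theorems of FFP play no role in our proof of \eqref{eq:goal}. Since they are of interest in their own right, we also show how to reduce them to sums of scalar random variables. This recovers the other four theorems of FFP.

\subsection{Organization of the paper}

Section \ref{sec2} fixes the setting. Section \ref{sec3} states the two observations and deduces the main theorem; together with Appendix \ref{appA}, it is the complete proof. Section \ref{sec4} and Appendix \ref{appB} treat the infinitely wide limits, and are not needed for the main theorem. Section \ref{sec5} comments on the scope of the argument.

\section{$\alpha$-Stable ReLU-NNs and their gradient flow}\label{sec2}

Fix $\alpha\in(0,2)$, and let $S$ be a symmetric $\alpha$-Stable random variable, with $\E e^{\mathrm{i}zS}=e^{-|z|^\alpha}$. By \citet[Property 1.2.15]{ST}, as $t\to\infty$,
\begin{equation}\label{eq:tail}
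\P(S>t)=\P(S<-t)\sim\frac{C_\alpha}{2}\,t^{-\alpha},\qquad C_\alpha=\frac{1-\alpha}{\Gamma(2-\alpha)\cos(\pi\alpha/2)},
\end{equation}
with $C_1=2/\pi$. In particular, $\E|S|^p<\infty$ for $0<p<\alpha$. At initialization, the $w_i$ and the coordinates $u_{il}$ of the $u_i$ are independent copies of $S$. The training set $(X,Y)$ is fixed, and $m\ge2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and operator norms, and $I(\cdot)$ for an indicator.

From now on $\phi(z)=\max(z,0)$, applied entrywise. Let $U$ be the $m\times d$ matrix with rows $u_i^T$, and regard $W=(U,w)$ as a vector. Put
\[
\eta_m=(\log m)^{2/\alpha},\qquad h(u)=\phi(X^Tu),\qquad A(U)=m^{-1/\alpha}\phi(UX).
\]
The rows of $A(U)$ are $m^{-1/\alpha}h(u_i)^T$, and $\tilde f_m(W)=\eta_m^{-1/2}A(U)^Tw$. Let $r=\tilde f_m(W)-Y$ be the residual and $J=\partial\tilde f_m/\partial W$ the Jacobian. A \emph{training trajectory} is a locally absolutely continuous solution of the gradient flow for the loss $\|r\|^2/2$ with learning rate $\eta_m$. Thus, for almost every $t\ge0$,
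\begin{equation}\label{eq:flow}
\dot W=-\eta_mJ^Tr,\qquad\text{and hence}\qquad \dot r=J\dot W=-\tilde H_mr,\quad\text{where }\tilde H_m=\eta_mJJ^T.
\end{equation}
These are the dynamics of FFP, who set $\phi'(0)=0$. We allow any values in $[0,1]$ for $\phi'(0)$, possibly depending on the neuron, the input and the time. The chain rule in \eqref{eq:flow} holds for all such choices, because the absolutely continuous function $\langle u_i(t),x_j\rangle$ has zero derivative almost everywhere on its zero set. Our statements apply to every trajectory, so uniqueness is not needed.

Separating the derivatives in $U$ from those in $w$ gives $\tilde H_m=\tilde H_m^{(1)}+\tilde H_m^{(2)}$, where both terms are positive semi-definite and $\tilde H_m^{(2)}=A^TA$. Therefore
\begin{equation}\label{eq:s}
\lmin(\tilde H_m)\ge\lmin(\tilde H^{(2)}_m)=s(U)^2,\qquad\text{where }s(U)=\min_{\|a\|=1}\|A(U)a\|.
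\end{equation}
Since $\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|s(U)-s(U')|\le\|A(U)-A(U')\|_F\le m^{-1/\alpha}\|X\|_2\,\|U-U'\|_F.
\end{equation}

\section{Large-width training dynamics of $\alpha$-Stable ReLU-NNs}\label{sec3}

Along a trajectory, write $s(t)=s(U(t))$ and $\rho(t)=\|r(t)\|$, and define
\[
\Lambda_m(t)=s(t)^2-\varepsilon_m\rho(t),\qquad\varepsilon_m=2\|X\|_2\Bigl(\frac{\log m}{m}\Bigr)^{1/\alpha}.
\]

\subsection{A lower bound at initialization}

All the probability in the proof is contained in the following theorem.

\begin{theorem}\label{th:init}
Let $x_1,\dots,x_k$ be linearly independent, let $\delta\in(0,1)$, and set
\begin{equation}\label{eq:rate}
\lambda_0=\frac{\lmin(X^TX)}{2}\left(\frac{C_\alpha}{2\log(4d/\delta)}\right)^{2/\alpha}>0.
\end{equation}
Then $\liminf_{m\to\infty}\P(\Lambda_m(0)>\lambda_0/2)\ge1-\delta/2$.
\end{theorem}

The proof is in Appendix \ref{app:init}.

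\subsection{Monotonicity during training and linear convergence}

The second ingredient makes no assumption on the width, the data or the initial weights.

\begin{theorem}\label{th:mono}
Along every training trajectory, $\Lambda_m$ is nondecreasing, and $\dot\rho\le-s^2\rho$ almost everywhere.
\end{theorem}

The proof is in Appendix \ref{app:mono}. Now suppose that $\Lambda_m(0)>\lambda_0/2$, an event which by Theorem \ref{th:init} has probability at least $1-\delta$ for large $m$. By Theorem \ref{th:mono}, for all $t\ge0$,
\[
s(t)^2\ge\Lambda_m(t)\ge\Lambda_m(0)>\lambda_0/2 .
\]
Hence $\dot\rho\le-\lambda_0\rho/2$ almost everywhere, so that $\rho(t)^2\le e^{-\lambda_0t}\rho(0)^2$. In view of \eqref{eq:s}, we have proved the main theorem, which contains Theorem 5 of FFP.

\begin{theorem}\label{th:main}
Let $\alpha\in(0,2)$, let $x_1,\dots,x_k$ be linearly independent, let $\delta\in(0,1)$, and let $\lambda_0$ be given by \eqref{eq:rate}. For all sufficiently large $m$, with probability at least $1-\delta$, every training trajectory starting at $W(0)$ satisfies, for all $t\ge0$,
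\[
\lmin(\tilde H_m(W(t)))>\frac{\lambda_0}{2}\qquad\text{and}\qquad\|Y-\tilde f_m(W(t))\|^2\le e^{-\lambda_0t}\,\|Y-\tilde f_m(W(0))\|^2.
\]
\end{theorem}

\section{Infinitely wide limits of the NN and of its kernel}\label{sec4}

Let $V=\{\pm e_1,\dots,\pm e_d\}$ be the set of signed coordinate vectors of $\R^d$. For $u\in\R^d$, let $D(u)$ be the $k\times k$ diagonal matrix with entries $I(\langle u,x_j\rangle>0)$. At initialization, almost surely,
\begin{equation}\label{eq:kernels}
\tilde H_m^{(1)}=m^{-2/\alpha}\sum_{i=1}^mw_i^2\,D(u_i)X^TXD(u_i),\qquad\tilde H_m^{(2)}=m^{-2/\alpha}\sum_{i=1}^mh(u_i)h(u_i)^T.
\end{equation}
Below, $D$ ranges over the diagonal matrices with entries in $\{0,1\}$, and $p_D=\P(D(u_1)=D)$. Let the $Z_D$ and the $Z_v$, $v\in V$, be independent copies of the positive $(\alpha/2)$-Stable variable $Z$ with
\[
\E e^{-\theta Z}=\exp(-\kappa\theta^{\alpha/2}),\qquad\kappa=C_\alpha\Gamma(1-\alpha/2).
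\]

\begin{theorem}\label{th:limits}
For any $X$, the following hold at initialization as $m\to\infty$:
\begin{itemize}
\item[(i)] $\tilde f_m$ converges weakly to the $\alpha$-Stable vector with characteristic function
\[
z\mapsto\exp\Bigl(-\frac{C_\alpha}{2}\sum_{v\in V}|\langle z,h(v)\rangle|^\alpha\Bigr);
\]
\item[(ii)] $(\tilde H_m^{(1)},\tilde H_m^{(2)})$ converges weakly to the pair of independent $(\alpha/2)$-Stable matrices
\[
\tilde H_1^*=\sum_Dp_D^{2/\alpha}Z_D\,DX^TXD,\qquad\tilde H_2^*=2^{-2/\alpha}\sum_{v\in V}Z_v\,h(v)h(v)^T,
\]
and hence $\tilde H_m$ converges weakly to the $\alpha$-Stable NTK $\tilde H_1^*+\tilde H_2^*$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:limits}. To compare with FFP, let $[M]_\beta$ denote the measure with mass $\|M\|_F^\beta$ at $M/\|M\|_F$, with $[0]_\beta=0$. The limit in (i) has spectral measure $(C_\alpha/4)\sum_v([h(v)]_\alpha+[-h(v)]_\alpha)$, as in their Theorem 1. The scale $\sigma$ of $Z$ satisfies $\sigma^{\alpha/2}=\kappa\cos(\pi\alpha/4)=C_\alpha/C_{\alpha/2}$ \citep[Proposition 1.2.12]{ST}, so the limits in (ii) have spectral measures
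\[
\Gamma_1^*=\frac{C_\alpha}{C_{\alpha/2}}\sum_Dp_D\,[DX^TXD]_{\alpha/2},\qquad\Gamma_2^*=\frac{C_\alpha}{2C_{\alpha/2}}\sum_{v\in V}[h(v)h(v)^T]_{\alpha/2}.
\]
This is their Theorem 2, except that both prefactors are printed there as $C_{\alpha/2}$. The case $d=k=1$, $x_1=1$ confirms that a correction is needed: the two sums in \eqref{eq:kernels} then have the same law, whereas the printed measures differ by a factor of $2$. Note also that $\tilde H_2^*$ is diagonal when $X$ is the identity. Thus it need not have a density on the symmetric matrices, as Lemma 11 of FFP asserts. The invertibility that they derive from that lemma is nevertheless true.

\begin{cor}\label{cor}
Let $x_1,\dots,x_k$ be linearly independent, and let $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] $\tilde H_1^*$ and $\tilde H_2^*$ are almost surely positive definite. There is $\lambda>0$ such that, for large $m$, the least eigenvalues of $\tilde H_m^{(1)}$, $\tilde H_m^{(2)}$ and $\tilde H_m$ at $W(0)$ all exceed $\lambda$ with probability at least $1-\delta$.
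\item[(ii)] There is $K$ such that, for large $m$, with probability at least $1-\delta$, the conclusions of Theorem \ref{th:main} hold and, for all $t\ge0$,
\[
\|A(U(t))-A(U(0))\|_F+\|\tilde H_m^{(2)}(W(t))-\tilde H_m^{(2)}(W(0))\|_F\le K\Bigl(\frac{\log m}{m}\Bigr)^{1/\alpha}.
\]
\end{itemize}
\end{cor}

The proof is in Appendix \ref{app:cor}. Part (i) is Theorem 3 of FFP, whose proof also assumes linear independence. Part (ii) contains their Theorem 4, since the columns of $A$ are the gradients in $w$ of the entries of $(\log m)^{1/\alpha}\tilde f_m$, and the bound is $o(m^{-\gamma/\alpha})$ for every $\gamma<1$.

\section{Discussion}\label{sec5}

The linear convergence of $\alpha$-Stable ReLU-NNs does not require any knowledge of their limiting distribution. Indeed, stability enters the proof of Theorem \ref{th:main} only through the tail \eqref{eq:tail}. The same proof therefore applies to any i.i.d.\ initial weights whose two tails are asymptotic to $ct^{-\alpha}$, $c>0$, with $2c$ in place of $C_\alpha$ in \eqref{eq:rate}. This covers $\alpha$-Stable weights of any scale, symmetric Pareto weights of index $\alpha<2$, and Student weights with fewer than two degrees of freedom.

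Like the theorem of FFP, our result concerns shallow NNs trained in continuous time. The argument says nothing about the evolution of $\tilde H_m^{(1)}$. It therefore does not settle their question of whether training is asymptotically equivalent to kernel regression with the $\alpha$-Stable NTK. For deep NNs, the constant in \eqref{eq:lip} would depend on the weights, and the monotone quantity would have to account for this.

\appendix

\section{Proofs for Section \ref{sec3}}\label{appA}

\subsection{Proof of Theorem \ref{th:init}}\label{app:init}

All weights are taken at time $0$. We first show that $\varepsilon_m\rho(0)\to0$ in probability. We have
\[
\varepsilon_m\rho(0)\le\varepsilon_m\|Y\|+2\|X\|_2^2\;m^{-2/\alpha}\sum_{i=1}^m|w_i|\,\|u_i\|.
\]
Here $\varepsilon_m\to0$. As $\alpha<2$, we can pick $p$ with $\alpha/2<p<\min(\alpha,1)$. By subadditivity of $t\mapsto t^p$ and independence,
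\begin{equation}\label{eq:moment}
\E\Bigl[\Bigl(m^{-2/\alpha}\sum_{i=1}^m|w_i|\,\|u_i\|\Bigr)^p\Bigr]\le m^{1-2p/\alpha}\,\E|w_1|^p\;\E\|u_1\|^p\longrightarrow0,
\end{equation}
and the claim follows from Markov's inequality.

Next we bound $s(0)$. Define $b>0$ by $C_\alpha b^{-\alpha}/2=\log(4d/\delta)$, so that $\lambda_0=b^2\lmin(X^TX)/2$. For $v\in V=\{\pm e_1,\dots,\pm e_d\}$, say that $u_i$ is \emph{aligned with} $v$ if $\langle u_i,v\rangle>bm^{1/\alpha}$ and its other $d-1$ coordinates lie in $[-\log m,\log m]$. This has probability
\[
q_m=\P(S>bm^{1/\alpha})\,\P(|S|\le\log m)^{d-1},
\]
and $mq_m\to\log(4d/\delta)$ by \eqref{eq:tail}. Hence the probability that some $v\in V$ has no aligned $u_i$ is at most $2d(1-q_m)^m$, which tends to $\delta/2$.

Outside this event, choose one aligned row of $U$ for each $v$. These $2d$ rows are distinct once $bm^{1/\alpha}>\log m$. Let $U'$ be obtained from $U$ by setting the $d-1$ small coordinates of each chosen row to zero. Then $\|U-U'\|_F\le2d\log m$, and for each $v$ the matrix $A(U')$ has a row $c_vh(v)^T$ with $c_v>b$. Since $\phi(z)-\phi(-z)=z$, we have $h(e_l)-h(-e_l)=X^Te_l$. Using $y^2+z^2\ge(y-z)^2/2$, we get, for every $a\in\R^k$,
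\begin{equation}\label{eq:frame}
\sum_{v\in V}\langle h(v),a\rangle^2\ge\frac12\sum_{l=1}^d\langle X^Te_l,a\rangle^2=\frac12\|Xa\|^2.
\end{equation}
Thus $\|A(U')a\|^2\ge b^2\|Xa\|^2/2\ge\lambda_0\|a\|^2$, and \eqref{eq:lip} gives
\[
s(U)\ge\sqrt{\lambda_0}-2d\,\|X\|_2\,m^{-1/\alpha}\log m.
\]
So $s(0)^2>3\lambda_0/4$ with probability at least $1-\delta/2-o(1)$, while $\varepsilon_m\rho(0)<\lambda_0/4$ with probability $1-o(1)$. \qed

\subsection{Proof of Theorem \ref{th:mono}}\label{app:mono}

Both $\rho$ and $s$ are locally Lipschitz functions of $W$, so they are locally absolutely continuous in $t$. By \eqref{eq:flow}, for almost every $t>0$,
\[
\rho\dot\rho=\langle J^Tr,\dot W\rangle=-\eta_m^{-1}\|\dot W\|^2,\qquad\|\dot W\|\ge\|\dot w\|=\eta_m^{1/2}\|Ar\|\ge\eta_m^{1/2}s\rho .
\]
Where $\rho>0$, these combine to give
\begin{equation}\label{eq:speed}
-\dot\rho\;\ge\;\eta_m^{-1/2}s\,\|\dot W\|\;\ge\;s^2\rho .
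\end{equation}
Where $\rho=0$, we have $\dot W=0$, and $\dot\rho=0$ because $\rho$ is at a minimum, so \eqref{eq:speed} holds there too. Finally, by \eqref{eq:lip} and \eqref{eq:speed},
\[
\Bigl|\frac{\ddr}{\ddr t}s^2\Bigr|\le2s\,m^{-1/\alpha}\|X\|_2\,\|\dot W\|=\varepsilon_m\,\eta_m^{-1/2}s\,\|\dot W\|\le-\varepsilon_m\dot\rho .
\]
Hence $\dot\Lambda_m\ge0$ almost everywhere. \qed

\section{Proofs for Section \ref{sec4}}\label{appB}

\subsection{Proof of Theorem \ref{th:limits}}\label{app:limits}

Both parts rest on the following form of the familiar principle that a large vector with independent heavy-tailed coordinates has only one large coordinate.

\begin{lem}\label{lem:axes}
Let $\beta>0$, and let $G:\R^d\to\R$ be continuous, with $G(t\xi)=t^\beta G(\xi)$ for $t\ge0$. Let $n_m>0$, and put $T_{v,m}=n_m^{-1}\sum_{i\le m}\phi(\langle u_i,v\rangle)^\beta$. Suppose that $(T_{v,m})_m$ is tight for each $v\in V$, and that $n_m^{-1}\sum_{i\le m}|u_{il}u_{il'}|^{\beta/2}\to0$ in probability for $l\ne l'$. Then
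\[
n_m^{-1}\sum_{i=1}^mG(u_i)-\sum_{v\in V}G(v)\,T_{v,m}\longrightarrow0\quad\text{in probability.}
\]
\end{lem}

\begin{proof}
For every $\tau>0$ there is $K$ such that, for all $\xi\in\R^d$,
\[
\Bigl|G(\xi)-\sum_{v\in V}G(v)\,\phi(\langle\xi,v\rangle)^\beta\Bigr|\le\tau\sum_l|\xi_l|^\beta+K\sum_{l<l'}|\xi_l\xi_{l'}|^{\beta/2}.
\]
Indeed, by homogeneity we may restrict to the compact set $\sum_l|\xi_l|^\beta=1$. There the left side is continuous and vanishes on $V$, so the subset on which it is at least $\tau$ is compact and disjoint from $V$. On that subset the last sum is bounded away from zero, and a large $K$ works.

Now take $\xi=u_i$, sum over $i$ and divide by $n_m$. The right side becomes $\tau\sum_vT_{v,m}$ plus a term that tends to zero in probability. Since $\tau$ is arbitrary, tightness gives the result.
\end{proof}

\begin{proof}[\bf Proof of part (i)]
As is usual for $\alpha$-Stable NNs \citep{FFP20}, we condition on the hidden layer:
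\[
\E\bigl[e^{\mathrm{i}\langle z,\tilde f_m\rangle}\mid U\bigr]=\exp\Bigl(-n_m^{-1}\sum_{i=1}^mG(u_i)\Bigr),\qquad n_m=m\log m,\quad G(u)=|\langle z,h(u)\rangle|^\alpha.
\]
We apply Lemma \ref{lem:axes} with $\beta=\alpha$. The products $|u_{il}u_{il'}|^{\alpha/2}$, $l\neq l'$, have finite mean, so their normalized sums have mean $O(1/\log m)$.

For $T_{v,m}$ we use the classical truncation argument \citep[Section VII.7]{Feller}. By \eqref{eq:tail}, $Q_i=\phi(\langle u_i,v\rangle)^\alpha$ satisfies $\P(Q_i>t)\sim C_\alpha/(2t)$. Replacing each $Q_i$ by $Q_i'=\min(Q_i,n_m)$ changes $T_{v,m}$ with probability $O(1/\log m)$. Integrating the tail gives $\E Q_i'\sim(C_\alpha/2)\log m$ and $\E[(Q_i')^2]=O(n_m)$. So $n_m^{-1}\sum_iQ_i'$ has mean tending to $C_\alpha/2$ and variance $O(1/\log m)$, whence $T_{v,m}\to C_\alpha/2$ in probability.

The lemma now gives $n_m^{-1}\sum_iG(u_i)\to(C_\alpha/2)\sum_vG(v)$ in probability. Bounded convergence and L\'evy's continuity theorem conclude the proof.
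\end{proof}

\begin{proof}[\bf Proof of part (ii)]
Take $n_m=m^{2/\alpha}$ and $\beta=2$ in the definition of $T_{v,m}$, and put $T_{D,m}=n_m^{-1}\sum_iw_i^2\,I(D(u_i)=D)$. We claim that, jointly in $D$ and $v$,
\begin{equation}\label{eq:joint}
\bigl((T_{D,m})_D,(T_{v,m})_v\bigr)\quad\text{converges weakly to}\quad\bigl((p_D^{2/\alpha}Z_D)_D,(2^{-2/\alpha}Z_v)_v\bigr).
\end{equation}
For $\theta\ge0$ let $\psi_m(\theta)=\E[1-e^{-\theta S^2/n_m}]$. By \eqref{eq:tail} and dominated convergence, with a multiple of $e^{-t}t^{-\alpha/2}$ as dominating function,
\[
m\,\psi_m(\theta)=\int_0^\infty e^{-t}\,m\,\P(\theta S^2>n_mt)\,\ddr t\longrightarrow C_\alpha\theta^{\alpha/2}\int_0^\infty e^{-t}t^{-\alpha/2}\,\ddr t=\kappa\theta^{\alpha/2}.
\]
The Laplace transform of the first vector in \eqref{eq:joint}, at nonnegative arguments $\theta_D,\theta_v$, equals $\bigl(\E\prod_{l=0}^d(1-\zeta_l)\bigr)^m$, where
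\[
\zeta_0=1-\exp\bigl(-\theta_{D(u_1)}w_1^2/n_m\bigr),\qquad\zeta_l=1-\exp\bigl(-\theta_{\operatorname{sign}(u_{1l})e_l}\,u_{1l}^2/n_m\bigr),\quad1\le l\le d.
\]
Replacing all the arguments by their maximum $\bar\theta$ bounds the $\zeta_l\in[0,1]$ by independent variables of mean $\psi_m(\bar\theta)=O(1/m)$. So every product of two or more distinct $\zeta_l$ has mean $O(m^{-2})$. By independence of $w_1$ and $u_1$, and by symmetry of $S$,
\[
\E\prod_{l=0}^d(1-\zeta_l)=1-\sum_Dp_D\,\psi_m(\theta_D)-\frac12\sum_{v\in V}\psi_m(\theta_v)+O(m^{-2}).
\]
The $m$-th power tends to $\exp\bigl(-\kappa\sum_Dp_D\theta_D^{\alpha/2}-\frac\kappa2\sum_v\theta_v^{\alpha/2}\bigr)$, which proves \eqref{eq:joint}.

By \eqref{eq:kernels}, $\tilde H_m^{(1)}=\sum_DT_{D,m}\,DX^TXD$. Apply Lemma \ref{lem:axes} to each entry of $h(u)h(u)^T$. Tightness follows from \eqref{eq:joint}, and the condition on products follows as in \eqref{eq:moment}, with $|u_{il}||u_{il'}|$ in place of $|w_i|\|u_i\|$. Thus $\tilde H_m^{(2)}-\sum_vT_{v,m}\,h(v)h(v)^T\to0$ in probability, and \eqref{eq:joint} with Slutsky's theorem gives the result.
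\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

(i) By linear independence, the open set $\{u:\langle u,x_j\rangle>0\text{ for all }j\}$ is nonempty. The law of $u_1$ has full support, so $p_{\mathrm{Id}}>0$. Keeping one term of $\tilde H_1^*$, and using \eqref{eq:frame} for $\tilde H_2^*$, we obtain in the positive semi-definite order
\[
\tilde H_1^*\succeq p_{\mathrm{Id}}^{2/\alpha}Z_{\mathrm{Id}}\,X^TX,\qquad\tilde H_2^*\succeq2^{-1-2/\alpha}\bigl(\min_{v\in V}Z_v\bigr)X^TX.
\]
Since $Z>0$ almost surely, both matrices are positive definite. Choose $\lambda>0$ such that both least eigenvalues exceed $\lambda$ with probability greater than $1-\delta$, and apply the Portmanteau theorem to this open condition.

(ii) Write $A_t=A(U(t))$. On the event $\Lambda_m(0)>\lambda_0/2$ we have $s(t)^2>\lambda_0/2$ for all $t$. Integrating the first inequality of \eqref{eq:speed} then gives $\|W(t)-W(0)\|\le(2\eta_m/\lambda_0)^{1/2}\rho(0)$. By \eqref{eq:lip},
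\[
\|A_t-A_0\|_F\le\Delta:=\frac{\varepsilon_m\rho(0)}{\sqrt{2\lambda_0}},\qquad\text{so that}\qquad\|A_t^TA_t-A_0^TA_0\|_F\le\Delta\,(2\|A_0\|_F+\Delta).
\]
By Theorem \ref{th:limits}, $\rho(0)$ and $\|A_0\|_F^2=\operatorname{tr}\tilde H_m^{(2)}(W(0))$ are tight, so both are bounded by a constant outside an event of probability $\delta/4$. Together with Theorem \ref{th:init}, this proves the claim. \qed

\end{document}
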